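# How Much Can Simulation Optimization Gain by Hedging against Input Uncertainty?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The risk formulation of Zhou and Xie minimizes the posterior VaR or CVaR of a simulated cost. We ask how much risk it removes compared with minimizing the posterior mean, and how much expected cost it adds. Both quantities are averaged over the prior and the data. We consider $p$ independent normal or exponential inputs with conjugate priors and $n$ observations each. There are $K$ solutions, and the cost is an arbitrary $[0,1]$-valued function of $T$ variates from each input. For a risk level $\alpha\ge 3/4$, put $\delta^2=(T/n)\log\frac1{1-\alpha}$. For normal inputs with known variance, we prove that both quantities are at most a constant times
$$\min\left\{1,\ \delta,\ \delta^2\sqrt{\min(p,\log K)}\right\}.$$
When $n/T$ exceeds a constant, we construct a problem on which every procedure loses this order in risk or in expected cost. The same conclusions hold for exponential inputs if $\log K\le T$ or $\log K\ge p$. No convexity, smoothness in the decision, or uniqueness of the optimum is assumed.

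## 1 INTRODUCTION

Our starting point is the problem
$$\min_{x\in\mathscr X} H(x,\theta)=E_\theta[h(x,\xi)],\tag{1}$$
where $\xi$ collects the random inputs of one simulation run, and their parameter $\theta$ is known only through data $\phi$. Zhou and Xie 2015 proposed replacing (1) by
$$\min_{x\in\mathscr X}H^\rho(x)=\rho_{\theta|\phi}\{H(x,\theta)\},\tag{2}$$
where $\rho$ is a risk measure under the posterior. They proved that the objective of (2) is consistent. A queueing experiment led them to suggest that (2) pays off when data are scarce and the cost is sensitive. They left precise conditions and rates open.

We take $\rho$ to be $\mathrm{VaR}_\alpha$ or $\mathrm{CVaR}_\alpha$. To isolate the effect of hedging, we compare (2) with the expectation formulation, which minimizes the posterior mean. Two questions arise.

- First, what is the *value* of hedging? That is, how much lower is the posterior risk of the solution of (2) than that of the risk-neutral solution?
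- Second, what is its *price* in expected true cost, and could another procedure obtain the value without paying the price?

We answer both in the worst case over bounded simulation models, on average over the prior and the data, for the two input models of the abstract. The risk premium of a solution, meaning its posterior risk minus its posterior mean, can be of order $\delta$. With $d=\min(p,\log K)$, the part of it that optimization can remove is at most of order $\sqrt d\,\delta^2$. The critical data size is therefore
$$n^*=T\,\min(p,\log K)\,\log\frac1{1-\alpha}.\tag{3}$$
For $n\gg n^*$, the risk-neutral solution already solves (2) to within $o(\delta)$ on every problem. For $CT\le n\le n^*$, hedging can remove risk of the full order $\min(1,\delta)$, and it can be impossible to do so without a price of the same order. For exponential inputs, the first of these statements is proved when $\log K\le T$ or $\log K\ge p$.

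Section 2 discusses earlier work. Section 3 states the results and proves the upper bounds. Section 4 constructs the example, and Section 5 concludes.

## 2 Literature Review

The closest work is Wu, Zhu, and Zhou 2018. For a fixed input dimension and risk level, they prove consistency of the solutions of (2) and asymptotic normality of its objective and optimal value. They identify the premium as asymptotically a multiple of the standard error. Our Lemma 3 is a finite-sample version of this expansion, uniform in the dimension and explicit in the risk level. The expansion alone bounds the value of hedging only at order $n^{-1/2}$.

Second-order effects of robustness are known for smooth problems with a nondegenerate optimum in fixed dimension. Gotoh, Kim, and Lim 2021 show that a little robustness reduces variance at first order and changes the mean at second order. Lam 2021 and Lam and Wang 2026 show that, without side information, such modifications cannot improve the leading term of the optimality gap. Without smoothness, rates depend on ties between solutions. Yang and Yuan 2026 describe this through local geometry, and Hu, Kallus, and Mao 2022 obtain fast rates by assuming that near ties are rare. Prior-averaged bounds for arbitrary bounded losses appear in Xu and Raginsky 2022 and Hafez-Kolahi et al. 2021, for risk-neutral decisions. We know of no earlier matching bounds on the value or price of hedging that are uniform over problems.

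Our main step, Lemma 5, shows that near ties between solutions with different sensitivities are always rare. It is a nonlinear relative of the $\sqrt{\log K}$ anti-concentration bounds for Gaussian maxima (Nazarov 2003; Chernozhukov, Chetverikov, and Kato 2015). Its proof uses the conditional score identity familiar from Blachman 1965. The use of randomly placed solutions in Section 4 is borrowed from Nazarov's random polytopes.

## 3 The Value and Price of Hedging

**Assumption 1** There are $p$ independent input streams, and $\phi$ contains $n$ i.i.d. observations of each. The parameters $\theta_1,\dots,\theta_p$ are drawn independently from the prior. One of the following holds.

- *Model N.* Stream $j$ is $N(\theta_j,1)$, and the prior is $N(0,\tau^2)$ with $\tau>0$.
- *Model E.* Stream $j$ is exponential with rate $\theta_j$, and the prior is $Gamma(a_0,b_0)$ with $a_0,b_0>0$.

**Assumption 2** The vector $\xi$ consists of $T$ fresh variates from each stream, and $h$ is measurable with values in $[0,1]$. The set $\mathscr X$ has at most $K$ elements, where $2\le K\le\infty$. If $\mathscr X$ is infinite, the minimizers used below exist and are measurable.

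Inputs with a known distribution can be integrated out of $h$. Model E thus covers finite runs of Markovian queueing models with a capped cost.

Let $H^0(x)=E[H(x,\theta)\mid\phi]$, and let $x^0$ and $x^\rho$ minimize $H^0$ and $H^\rho$. A *procedure* $\hat x$ is a possibly randomized function of the data. Its excess mean and excess risk are
$$R^0(\hat x)=E[H^0(\hat x)-H^0(x^0)],\qquad R^\rho(\hat x)=E[H^\rho(\hat x)-H^\rho(x^\rho)].$$
The value of hedging is $R^\rho(x^0)$. Its price is $R^0(x^\rho)$, which equals $E[H(x^\rho,\theta)-H(x^0,\theta)]$.

Throughout, $\rho$ is $\mathrm{VaR}_\alpha$ or $\mathrm{CVaR}_\alpha=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_u\,du$, and $3/4\le\alpha<1$. Put
$$q=\log\frac1{1-\alpha},\qquad \delta=\sqrt{qT/n},\qquad d=\min\{p,\log K\},\qquad \Lambda(d)=\min\{1,\delta,\sqrt d\,\delta^2\}.$$
Let $\bar d=d$ in Model N, and $\bar d=\min\{p,\ \log K+(\log K)^2/T\}$ in Model E. Positive constants, written $c$ and $C$, depend only on $\tau$ or $a_0$ and may change from line to line. We write $\asymp$ for equality up to such constants.

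**Theorem 1** Under Assumptions 1 and 2,
$$R^\rho(x^0)+R^0(x^\rho)\le C\Lambda(\bar d).$$

**Theorem 2** Let Assumption 1 hold and let $n\ge CT$. For every $p\ge1$, $K\ge2$ and $\alpha\in[3/4,1)$, there is a problem satisfying Assumption 2 on which every procedure obeys
$$R^\rho(\hat x)+R^0(\hat x)\ge c\Lambda(d).$$

Taking $\hat x=x^0$ and then $\hat x=x^\rho$ shows that the value and the price are both at least $c\Lambda(d)$ on this problem. The two theorems always match in Model N. They match in Model E if $\log K\le T$ or $\log K\ge p$, and hence for all $K$ if $p\le T$.

We also bound the excess risk of empirical simulation optimization (ESO), whose solution $x^{\rm ESO}$ minimizes $H(x,\hat\theta)$ at the maximum likelihood estimate $\hat\theta$.

**Corollary 1** Under Assumptions 1 and 2, $R^\rho(x^{\rm ESO})\le C\{\Lambda(\bar d)+\sqrt p\,T/n\}$.

### 3.1 Reduction to a location model

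Write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_k$ for the $L^k$ norm. Let $G_a$ denote a $Gamma(a,1)$ variable and $\psi$ the digamma function.

In each model we define a rescaled parameter $\eta$, a sufficient statistic $Y$ of $\xi$, and a statistic $m$ of the data, such that
$$Y=\eta+U,\qquad \eta=m+W.\tag{4}$$
Here $\phi,W,U$ are independent, each of $m,W,U$ has i.i.d. coordinates, and $EU=EW=0$. Let $s^2=\mathrm{Var}\,W_1$.

In Model N, take $\eta=\sqrt T\theta$ and $Y_j=T^{-1/2}\sum_i\xi_{ij}$, and let $m$ be the posterior mean of $\eta$. All variables are normal, with $\mathrm{Var}\,U_1=1$, $s^2=T/(n+\tau^{-2})$ and $\mathrm{Var}\,m_1\ge c$.

In Model E, let $\Sigma_j$ be the sum of the data from stream $j$, and take
$$\eta_j=\sqrt T\log\theta_j,\quad Y_j=\sqrt T\Big\{\psi(T)-\log\sum_i\xi_{ij}\Big\},\quad m_j=\sqrt T\{\psi(a_0+n)-\log(b_0+\Sigma_j)\}.$$
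Then $-U_j$ and $W_j$ are centered copies of $\sqrt T\log G_T$ and $\sqrt T\log G_{a_0+n}$. Also, $m_j$ is a constant plus $\sqrt T\log B_j$, where $B_j=b_0/(b_0+\Sigma_j)$ is $Beta(a_0,n)$.

In both models $s^2\asymp T/n$ and $\mathrm{Var}\,U_1\le2$. The variable $W_1$ is log-concave and has Fisher information at most $C/s^2$.

Gauss's multiplication formula for the gamma function gives, for each positive integer $r$,
$$\log G_a\overset{d}{=}\log r+\frac1r\sum_{i=0}^{r-1}\log G_{(a+i)/r},\tag{5}$$
with independent terms. We use it to write $U\overset d=U'+U''$ with independent summands. In Model E, take $r=2$, so that $U'_j=-\frac{\sqrt T}2\log G_{T/2}$ and $U''_j$ is a translate of $-\frac{\sqrt T}2\log G_{(T+1)/2}$. In Model N, let both summands be $N(0,I/2)$.

By sufficiency, $\tilde h_x(Y)=E[h(x,\xi)\mid Y]$ does not depend on $\theta$. Define
$$H_x(y)=E\tilde h_x(y+U),\quad N_x(y)=E\tilde h_x(y+U''+W),\quad M_x(y)=EH_x(y+W)=EN_x(y+U').$$
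Then $H(x,\theta)=H_x(\eta)$ and $H^0(x)=M_x(m)$. We call $g_x=\nabla M_x(m)$ the *sensitivity* of $x$.

**Lemma 1** Each $F\in\{H_x,N_x,M_x\}$ has bounded derivatives of all orders, and $|\nabla F|+|\nabla^2F|\le C$.

*Proof.* These functions are averages of translates of $F(y)=E\tilde h_x(y+U'')$, so it suffices to treat this $F$. The density $f$ of $U''_1$ has integrable derivatives of all orders, which gives the first claim.

Put $a_j=(f'/f)(U''_j)$ and $b_j=(f''/f)(U''_j)$. These are centered and have variance at most $C$. In Model E this follows from $a_j=2(G_k-k)/\sqrt T$ and $b_j=4\{(G_k-k)^2-G_k\}/T$, where $k=(T+1)/2$.

Up to sign, the first and second derivatives of $F$ are the inner products of $\tilde h_x(y+U'')$ with the two orthogonal families $\{a_j\}$ and $\{a_ia_j:i<j\}\cup\{b_j\}$. Bessel's inequality completes the proof. ∎

We use the following facts (Bobkov 1999; Lovász and Vempala 2007). If $L$ is a centered log-concave real variable with variance $\sigma^2$, density $f$ and c.d.f. $F$, then
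$$c\min(F,1-F)\le\sigma f\le1,\qquad F(0)\le1-1/e,\qquad \mathrm{Var}\,u(L)\le12\sigma^2Eu'(L)^2\tag{6}$$
for every locally Lipschitz $u$. Linear forms in $W$ are log-concave. The last inequality in (6) tensorizes to the Poincaré inequality $\mathrm{Var}\,u(W)\le12s^2E|\nabla u(W)|^2$.

**Lemma 2** If $u$ is 1-Lipschitz and $k\ge2$, then $\|u(W)-Eu(W)\|_k\le C(s\sqrt k+s^2k)$.

*Proof.* In Model N this is Gaussian concentration. For Model E we use the inequality of Talagrand 1991, in the form given by Bobkov and Ledoux 1997. It states that a function of independent standard two-sided exponential variables, whose gradient is bounded by $a$ in $\ell_2$ and by $b$ in $\ell_\infty$, has centered $L^k$ norm at most $C(a\sqrt k+bk)$.

By (5) with $r=n$, each $W_j$ is $\sqrt T/n$ times a sum of $n$ independent log-concave variables with variance at most $\psi'(1)$. By the first inequality in (6), the quantile map expresses each of these as a $C$-Lipschitz function of a two-sided exponential variable. We may therefore take $a=C\sqrt{T/n}$ and $b=C\sqrt T/n\le Cs^2$. ∎

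### 3.2 The risk premium

Let $\Delta(x)=H^\rho(x)-H^0(x)$. The next lemma shows that the sensitivity determines this premium up to $O(\delta^2)$.

**Lemma 3** Let $\delta\le1$. For all data, all $x$, and all $g,g'\in\mathbb R^p$:

(i) $|\Delta(x)-\rho(g_x\cdot W)|\le C\delta^2$;

(ii) $|\rho(g\cdot W)-\rho(g'\cdot W)|\le C\delta|g-g'|$;

(iii) $\rho(g\cdot W)\ge c\delta|g|$.

*Proof.* Put $k=2q\ge2$ and $L=g\cdot W$. We first show that, for a $C^1$ function $D=D(W)$ and $\beta>0$,
$$\|D\|_{2k}+s\|\nabla D\|_{2k}\le\beta\quad\Longrightarrow\quad|\rho(L+D)-\rho(L)|\le C\beta.\tag{7}$$
For CVaR, subadditivity and Hölder's inequality bound the difference by $(1-\alpha)^{-1/k}\|D\|_k\le\sqrt e\,\beta$. For VaR with $g=0$, Markov's inequality suffices.

For VaR with $g\ne0$, put $\sigma=s|g|$ and $y=\mathrm{VaR}_\alpha(L)$. Let $f_W$ be the density of $W$, and let $\partial$ denote differentiation in the direction $g/|g|$. Hölder's inequality and the Fisher information bound give
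$$\int|\partial(|D|^kf_W)|\le Ck\beta^k/s.$$
On almost every line parallel to $g$, the supremum of $|D|^kf_W$ is at most its total variation on that line. Hence, for $w>0$,
$$E\big[|D|^k;\ |L-y|\le w\big]\le Ck\beta^kw/\sigma.\tag{8}$$

Let $t=Q\beta$ for a large constant $Q$, and let $\Omega=\{|D|\ge\max(t,|L-y|)\}$. This event is covered by the events $\{|D|\ge2^jt,\ |L-y|\le2^{j+1}t\}$ for $j\ge0$. Summing (8) over them gives $P(\Omega)\le CkQ^{-k}t/\sigma$, while Markov's inequality gives $P(\Omega)\le Q^{-k}$. Thus
$$P(\Omega)\le CkQ^{-k}\min(1,t/\sigma).$$

By (6), $L$ falls in each of $[y-t,y]$ and $[y,y+t]$ with probability at least $c(1-\alpha)\min(1,t/\sigma)$. Indeed, either the interval has probability at least $(1-\alpha)/2$, or $\min(F,1-F)\ge(1-\alpha)/2$ throughout it. Since $1-\alpha=e^{-k/2}$, both probabilities exceed $P(\Omega)$ once $Q$ is a large enough constant.

Outside $\Omega$, $L+D>y+2t$ implies $L>y+t$, and $L+D\le y-2t$ implies $L<y-t$. Therefore $P(L+D>y+2t)\le1-\alpha$ and $P(L+D\le y-2t)<\alpha$. This proves (7).

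Part (ii) follows from (7) and Lemma 2 with $D=(g'-g)\cdot W$.

For (i), take $D(w)=H_x(m+w)-M_x(m)-g_x\cdot w$. Then $ED=0$, $E\nabla D=0$ and $|\nabla^2D|\le C$. Two applications of the Poincaré inequality give $\|\nabla D\|_2\le Cs$ and $\|D\|_2\le Cs^2$. So the set on which $|D|\le Cs^2$ and $|\nabla D|\le Cs$ has probability at least $1/2$.

Let $V$ be the distance from $W$ to this set. Since $P(V=0)\ge1/2$, we have $(EV)^2\le2\mathrm{Var}\,V$, and Lemma 2 gives $\|V\|_{4k}\le C\delta$. Taylor's theorem gives $|D|\le C(s+V)^2$ and $|\nabla D|\le C(s+V)$. Thus (7) applies with $\beta=C\delta^2$.

For (iii), it suffices to treat VaR with $|g|=1$. By (6), $P(L\le s/10)<3/4$, which settles the claim for bounded $q$.

For large $q$, note that $\log Ee^{\lambda W_1}\asymp\lambda^2s^2$ when $|\lambda|\le c/s^2$. In Model E this holds because the second derivative in $\lambda$ is $T\psi'(a_0+n+\lambda\sqrt T)$. By independence, the same estimate holds for $L$. Take $\lambda=c'\sqrt q/s$ with $c'$ a small constant. The Paley–Zygmund inequality gives
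$$P\big(e^{\lambda L}\ge\tfrac12Ee^{\lambda L}\big)\ge\tfrac14e^{-q/2}>1-\alpha.$$
On this event $L\ge c\lambda s^2-(\log2)/\lambda$, which is at least a constant times $\delta$ for large $q$. ∎

Lemmas 1 and 3 provide a constant $C_0$ such that, when $\delta\le1$,
$$|\Delta(x)|\le C_0\delta,\qquad|\Delta(x)-\Delta(x')|\le C_0\delta|g_x-g_{x'}|+C_0\delta^2.\tag{9}$$

### 3.3 Near-optimal solutions have similar sensitivities

By (9), a substantial gain from hedging requires a solution whose mean is nearly optimal and whose sensitivity differs from that of $x^0$. To show that this is rare, we perturb $m$ without changing its distribution. Having two such solutions to choose from would lower the expected optimal value, but that value cannot change.

Let $f_m$ be the density of $m_1$, and put $\ell=f_m'/f_m$. The perturbation is the diffusion with generator
$$\mathcal L=\sum_j\{\partial_j^2+\ell(y_j)\partial_j\},$$
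which we apply to vectors coordinatewise. In this subsection we assume
$$\delta\le\delta_0,\qquad\bar d\,\delta^2\le1,\tag{10}$$
where $\delta_0$ is a small constant. In particular, $n\ge T/\delta_0^2$.

**Lemma 4** Under (10), there is a function $\Gamma$ with $\|\Gamma(m)\|_2\le C\sqrt{\bar d}$ such that $|\mathcal LM_x|+|\mathcal L\nabla M_x|\le\Gamma$ for all $x$.

*Proof.* Take $U'$ independent of $m$, and let $f$ be the density of $U'_1$. Put $X=m+U'$ and $S_j=\ell(m_j)-(f'/f)(U'_j)$. One integration by parts in each coordinate of $U'$ gives
$$\mathcal LM_x(m)=E[\nabla N_x(X)\cdot S\mid m],\qquad\mathcal L\nabla M_x(m)=E[\nabla^2N_x(X)S\mid m].\tag{11}$$
Given $X$, the $m_j$ are independent, with densities proportional to $f_m(y)f(X_j-y)$. The variable $S_j$ is the score of this conditional density. So the $S_j$ are conditionally independent and centered. In Model N they are conditionally normal with variance at most $C$.

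In Model E we claim that
$$E[S_j^k\mid X]^{1/k}\le C(\sqrt k+k/\sqrt T)\quad\text{for even }k\le n/8.\tag{12}$$
Put $a=a_0+T$, so that $a\le n-1$ by (10). For some $\gamma>0$ depending on $X_j$, the conditional density of $v=\log B_j$ is proportional to
$$\exp(av-\gamma e^{2v})(1-e^v)^{n-1},\qquad v<0.$$
Its score is $\chi=\sqrt TS_j=a-w$, where $w=2\gamma e^{2v}+(n-1)e^v/(1-e^v)$. Differentiating, and using $w\le a+|\chi|$, we obtain
$$-\chi'\le2w+\frac{w^2}{n-1}\le4a+2|\chi|+\frac{2\chi^2}{n-1}.$$
Under the conditional law, integration by parts gives $E\chi^k=(k-1)E[-\chi'\chi^{k-2}]$. The integrals are finite and the boundary terms vanish because $k<n$. By Hölder's inequality, $z=\|\chi\|_k$ satisfies $z^2\le4ka+2kz+z^2/4$. This proves (12).

In both models we now have $E|S|^2\le Cp$. By (11) and Lemma 1, the choice $\Gamma(m)=CE[\,|S|\mid m]$ settles the case $\bar d=p$.

Suppose that $\bar d<p$, and choose an even $k\in[\log K,\log K+2]$. In Model E, (10) gives $\log K\le\sqrt n$, so $k\le n/8$. Put $\kappa=1$ in Model N and $\kappa=1+\sqrt{k/T}$ in Model E.

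The even conditional moments of $S_j$ up to order $k$ are at most those of a centered normal variable with standard deviation $C\kappa$. Symmetrizing and expanding the $k$th power gives
$$E[(u\cdot S)^k\mid X]^{1/k}\le C\kappa\sqrt k\,|u|,\qquad u\in\mathbb R^p.$$
For a matrix $A$, write $|AS|=\sqrt{\pi/2}\,E_Z|Z^\top AS|$ with $Z$ standard normal. Minkowski's inequality then bounds the conditional $L^k$ norm of $AS$ by $C\kappa\sqrt k\,|A|$.

The derivatives of $N_x$ at $X$ are fixed given $X$, and are bounded by Lemma 1. Hence
$$\Big\|\max_x\big(|\nabla N_x(X)\cdot S|+|\nabla^2N_x(X)S|\big)\Big\|_2\le CK^{1/k}\kappa\sqrt k\le C\sqrt{\bar d}.$$
Take $\Gamma(m)$ to be the conditional expectation of this maximum given $m$. ∎

**Lemma 5** Assume (10). For any procedure $\hat x$, put $r=H^0(\hat x)-H^0(x^0)$ and $v=|g_{\hat x}-g_{x^0}|$. Then
$$E(tv-r)_+\le C\sqrt{\bar d}\,t^2\qquad\text{for }0<t\le1.$$

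*Proof.* Let $\mathcal B$ be a Brownian motion independent of the data and of $\hat x$. Solve
$$dm_j(u)=\ell(m_j(u))\,du+\sqrt2\,d\mathcal B_j(u),\qquad m(0)=m.$$
Each coordinate has scale density $1/f_m$, which is nonintegrable at both ends of its support, and speed density proportional to $f_m$. So it never leaves the support, and the process is stationary.

Let $x$ be $x^0$ or $\hat x$, held fixed at its time-zero value. Itô's formula, Lemmas 1 and 4, and stationarity give
$$\|\nabla M_x(m(u))-g_x\|_2\le C\big(\sqrt u+u\sqrt{\bar d}\big).$$
Put $m'=m(t^2/2)$ and $Z=\sqrt2\,\mathcal B(t^2/2)/t$, so that $Z$ is standard normal. Itô's formula also gives $M_x(m')=M_x(m)+tg_x\cdot Z+\varepsilon_x$, where
$$\varepsilon_x=\int_0^{t^2/2}\mathcal LM_x(m(u))\,du+\sqrt2\int_0^{t^2/2}\{\nabla M_x(m(u))-g_x\}\cdot d\mathcal B(u).$$
By Lemma 4 and the Itô isometry, $E|\varepsilon_x|\le C\sqrt{\bar d}\,t^2$.

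Let $M^*=\inf_xM_x$. Since $m'$ has the law of $m$,
$$\begin{aligned}EM^*(m)=EM^*(m')&\le E\min\{M_{x^0}(m'),M_{\hat x}(m')\}\\&\le EM^*(m)-E\big(t(g_{x^0}-g_{\hat x})\cdot Z-r\big)_++C\sqrt{\bar d}\,t^2.\end{aligned}$$
The subtracted term is at least $P(Z_1\ge1)\,E(tv-r)_+$, which proves the lemma. ∎

### 3.4 Proofs of the upper bounds

We first prove Theorem 1. If $\delta>\delta_0$, then $\Lambda(\bar d)\ge c$, and the claim holds because costs lie in $[0,1]$. Otherwise, take $\hat x=x^\rho$ in the definitions of $r$ and $v$, and put
$$\Xi=\Delta(x^0)-\Delta(x^\rho)=\{H^\rho(x^0)-H^\rho(x^\rho)\}+r.$$
Then $E\Xi=R^\rho(x^0)+R^0(x^\rho)$ and $\Xi\ge r$. By (9), $\Xi\le2C_0\delta$, which suffices when $\bar d\delta^2>1$. In the remaining case (10) holds, and (9) gives
$$\Xi\le2\Xi-r\le(2C_0\delta v-r)_++2C_0\delta^2.$$
We may assume $2C_0\delta_0\le1$. Lemma 5 with $t=2C_0\delta$ completes the proof. ∎

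For Corollary 1 we may again assume $\delta\le\delta_0$. For $0\le t\le1$, the Poincaré inequality in (6), applied one coordinate at a time, gives
$$\Big|\frac d{dt}EH_x(y+tW)\Big|\le\sum_j\big|E[W_j\partial_jH_x(y+tW)]\big|\le Cs^2\sum_j\|\partial_j^2H_x(y+tW)\|_2\le C\sqrt p\,s^2.$$
So $|H_x-M_x|\le C\sqrt p\,s^2$ everywhere.

Let $\hat\eta$ be the maximum likelihood estimate of $\eta$. In Model N, $\hat\eta_j-m_j=\sqrt T\hat\theta_j/(1+n\tau^2)$. In Model E,
$$\hat\eta_j-m_j=\sqrt T\{\log n-\psi(a_0+n)+\log(1+b_0/\Sigma_j)\},$$
where $b_0/\Sigma_j$ is distributed as a ratio $G_{a_0}/G_n$ of independent variables. In both models, $\|\hat\eta_j-m_j\|_2\le C\sqrt T/n$.

Now take $\hat x=x^{\rm ESO}$. Then $r\le2\sup_x|H_x(\hat\eta)-M_x(m)|$, so $Er\le C\sqrt p\,T/n$. By (9),
$$H^\rho(\hat x)-H^\rho(x^0)\le\min\big\{r+2C_0\delta,\ \ 2r+(C_0\delta v-r)_++C_0\delta^2\big\}.$$
Use the first bound if $\bar d\delta^2>1$, and the second bound with Lemma 5 otherwise. Adding the bound on $R^\rho(x^0)$ from Theorem 1 proves the corollary. ∎

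Some dependence on $p$ is unavoidable for ESO, even when $K=2$. In Model N, fix $n$ and $T$. Let the first solution cost $I\{|Y|^2/p\le T\tau^2+1+T/(2n)\}$ and the second cost $1/2$. The unconditional variance of $Y_j$ is $T\tau^2+1$ under the true inputs, and is larger by $T/n$ under the fitted inputs. As $p\to\infty$, the law of large numbers shows that the true cost of the first solution tends to 1 in probability, while its fitted cost tends to 0. Hence $R^\rho(x^{\rm ESO})\to1/2$, whereas $R^\rho(x^0)\le C\delta^2$ for every $p$. For small $\delta$, almost all the advantage of (2) over ESO in this example comes from posterior averaging.

## 4 An Example that Attains the Bound

We now prove Theorem 2. The example has $J$ sensitive solutions and one safe solution of constant cost. With constant probability, the best posterior mean among the sensitive solutions lies in a window of width about $1/\sqrt{\log(2J)}$. We place the safe cost so that it often falls between that mean and the smallest risk of a sensitive solution. The costs are periodic, so $J$ need not grow with the spread of the prior.

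Assume first that $\delta\le\delta_1$, where $\delta_1$ is a small constant chosen below. Put
$$J=\min\{K-1,\lfloor e^p\rfloor\},\qquad w=\frac1{2J},\qquad\lambda=\frac1{10\sqrt{\log(2J)}}.$$
Then $\log(2J)\ge d$ and $\lambda<1/8$.

**The sensitive solutions.** Let $\Phi$ be the standard normal c.d.f., and let $A(u)=p^{-1/2}\sum_j\cos u_j$. For phases $z_1,\dots,z_J\in[0,2\pi]^p$, define
$$h(i,\xi)=\Phi\big(A(\omega Y-z_i)+b\big),\qquad i=1,\dots,J.$$
The frequency $\omega$ is a small constant chosen below. By (4),
$$M_i(m)=\Psi(\omega m-z_i),\qquad\text{where }\Psi(u)=E\Phi(A(u+\zeta)+b),\quad\zeta=\omega(U+W).$$

Draw the phases independently and uniformly. Then the points $u_i=\omega m-z_i$, taken modulo $2\pi$, are i.i.d. uniform. For each $u$, the value $\Psi(u)$ increases strictly and continuously from 0 to 1 as $b$ ranges over $\mathbb R$. Taking $b$ to be a quantile of the root of $\Psi(u_1)=1/2$, we arrange that
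$$P(\Psi(u_1)<1/2)\le w\le P(\Psi(u_1)\le1/2).$$

**The best mean lies in a narrow window.** The Gaussian isoperimetric inequality (Borell 1975) states that, for a 1-Lipschitz function $F$ of a standard normal vector $Z$,
$$P(F\le y+\lambda)\ge\Phi\big(\Phi^{-1}(P(F\le y))+\lambda\big).$$
Write $u_1=2\pi\Phi(Z)$ coordinatewise. Since $|\nabla A|\le1$, $\Psi(u_1)$ is a 1-Lipschitz function of $Z$. The standard estimate $\Phi'(\Phi^{-1}(w))\ge cw\sqrt{\log(1/w)}$ for $w\le1/2$ now gives
$$P(\Psi(u_1)\le1/2+\lambda)\ge(1+c_1)w$$
for an absolute constant $c_1\in(0,1]$. Therefore $\mu=\min_i\Psi(u_i)$ satisfies
$$P(1/2\le\mu\le1/2+\lambda)\ge(1-w)^J-(1-(1+c_1)w)^J\ge\frac{c_1}{2e}.\tag{13}$$

**The competitive solutions have large sensitivity.** Put $\epsilon=c_1/(4e^3)$. For a uniform angle $\vartheta$, we have $E\exp(-\sin^2\vartheta/\epsilon^2)\le\epsilon$. Markov's inequality thus gives $P(|\nabla A(u_1)|<\epsilon)\le(e\epsilon)^p$. By (13) and a union bound over $J\le e^p$ points, the event
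$$\mathcal E=\big\{1/2\le\mu\le1/2+\lambda,\ \text{and }|\nabla A(u_i)|\ge\epsilon\text{ for all }i\big\}$$
has probability at least $c_1/(4e)$.

Choose the constant $\omega$ so that $\|\zeta_1\|_2\le\epsilon/20$, and let $\bar A(u)=EA(u+\zeta)$. Both $E|A(u+\zeta)-\bar A(u)|$ and $E|\nabla A(u+\zeta)-\nabla A(u)|$ are at most $\|\zeta_1\|_2$. Hence
$$|\Psi(u)-\Phi(\bar A(u)+b)|\le\epsilon/20,\qquad|\nabla\Psi(u)-\Phi'(\bar A(u)+b)\nabla A(u)|\le\epsilon/10.$$

Suppose that $\mathcal E$ occurs and $\Psi(u_i)\le3/4$. The first inequality gives $|\bar A(u_i)+b|\le1$. Since $\Phi'(1)>1/5$, the second gives $|g_i|\ge\omega\epsilon/10$. Lemma 3(i) and (iii) then yield $H^\rho(i)\ge\mu+c\delta-C\delta^2$. If instead $\Psi(u_i)>3/4$, then (9) gives $H^\rho(i)\ge\mu+1/8-C_0\delta$.

We can therefore choose constants $\delta_1$ and $c_2$ such that, with $\gamma=c_2\delta\le1/8$,
$$H^\rho(i)\ge\mu+3\gamma\quad\text{for all }i=1,\dots,J\text{ on }\mathcal E.\tag{14}$$

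**The safe solution.** Cover $[1/2,1/2+\lambda]$ by $\lceil\lambda/\gamma\rceil$ consecutive intervals of length $\gamma$, starting at $1/2$. For one of them, say $[y,y+\gamma]$, the event $\mathcal E'=\mathcal E\cap\{y\le\mu\le y+\gamma\}$ satisfies
$$P(\mathcal E')\ge c\min(1,\gamma/\lambda)\ge c\min(1,\delta\sqrt d).$$
By Fubini's theorem, we can fix the phases so that this bound holds with the probability taken over the data alone. Add the solution $0$, with cost $h(0,\xi)=y+2\gamma\le1$. The problem now has $J+1\le K$ solutions.

On $\mathcal E'$, choosing $0$ incurs excess mean at least $y+2\gamma-\mu\ge\gamma$. By (14), choosing any other solution incurs excess risk at least $\mu+3\gamma-(y+2\gamma)\ge\gamma$. Both excesses are always nonnegative, so every procedure satisfies
$$R^0(\hat x)+R^\rho(\hat x)\ge\gamma P(\mathcal E')\ge c\min(\delta,\sqrt d\,\delta^2).$$

Finally, suppose that $\delta>\delta_1$. If $n\ge T(\log4)/\delta_1^2$, there is a level $\alpha'\in[3/4,\alpha)$ whose value of $\delta$ is $\delta_1$. Use the problem constructed for $\alpha'$. Raising the level does not decrease $H^\rho(i)$, and it leaves $H^\rho(0)$ and all posterior means unchanged. The same argument gives a constant lower bound, which is at least $c\Lambda(d)$. This proves Theorem 2. ∎

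The example also shows why Theorem 1 must average over the data. Even with $p=1$ and $K=2$, hedging is worth order $\delta$ on the data sets in $\mathcal E'$ when $\delta$ is small.

## 5 Conclusion and future directions

For bounded finite-run simulations with conjugate normal inputs, $\alpha\ge3/4$ and $n\ge CT$, the largest prior-averaged value of hedging and its largest price both have order $\Lambda(d)$. No procedure improves on this trade-off uniformly over problems. The same holds for exponential inputs when $\log K\le T$ or $\log K\ge p$. In these settings, (3) makes precise the small-data condition suggested by Zhou and Xie 2015.

Several questions remain. For exponential inputs with $T<\log K<p$, our bounds can differ by a factor of order up to $\sqrt{(\log K)/T}$. Steady-state costs, misspecified priors and the mean-variance formulation are not covered. We have also judged solutions by posterior risk and expected cost, and a sharp analysis of the squared optimality gap used in the experiment of Zhou and Xie remains open.
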